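# A Short Proof That Low-Rank Projection Reduces Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The central guarantee in the analysis of accelerated online low-rank tensor learning (Yu et al., 2015) says that, near a well-conditioned low-rank target, truncating the SVD of a noisy matrix brings it closer to the target. The original argument controls singular subspaces through Wedin's $\sin\theta$ theorem. In this paper, we give a short proof that needs no perturbation theory for singular subspaces. It applies one consequence of the Eckart–Young theorem twice, and it removes the norm of the target from the hypotheses. We also settle the sense in which the guarantee holds, which the original statement leaves open. Under the original hypotheses it holds in expectation. If the matrix to which the noise is added has low rank, it holds for every realization. Without that extra condition, an example shows that it can fail with probability arbitrarily close to one.

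## 1. Introduction

Many algorithms for matrix and tensor learning alternate between an unconstrained update and a projection onto a set of low rank. Projection onto a closed convex set never increases the distance to a point of the set. Low-rank sets are not convex, so their projections need a separate justification.

Yu et al. (2015) give one for their algorithm ALTO. Their main theoretical result, Proposition 2 of that paper, asserts that the projection reduces the error when the noise is small and spread over enough directions. They compare the discarded singular values with the part of the target lying in the discarded singular spaces, and bound the latter by the $\sin\theta$ theorem (Wedin, 1972).

In this paper, we avoid estimating how singular spaces move. The residual of a truncated SVD can be stretched until its norm equals the smallest retained singular value, and the truncation remains a best approximation. Expanding a square then gives the required second-order bound. This bound is known from the geometry of rank constraints (Barber & Ha, 2018), and we include its short proof. Our contribution is to derive the whole guarantee from it, by using it once at the projected matrix and once at the target. The only matrix theorems we quote are those of Eckart–Young and Weyl.

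## 2. Error Reduction by Low-Rank Projection

### 2.1. Preliminaries

Matrices are real and written in bold. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$, and $\|\cdot\|$ always denotes the Frobenius norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

**Truncation** For a fixed $R\ge1$, the matrix $p(\mathbf M)$ consists of the $R$ leading terms of an SVD of $\mathbf M$.

**Eckart–Young Theorem** If $\operatorname{rank}(\mathbf Y)\le r$, then $\|\mathbf M-\mathbf Y\|^2\ge\sum_{i>r}\sigma_i(\mathbf M)^2$. Equality holds when $\mathbf Y$ consists of the $r$ leading terms of any SVD of $\mathbf M$ (Eckart & Young, 1936).

**Weyl's Inequality** For every $i$, we have $|\sigma_i(\mathbf A)-\sigma_i(\mathbf B)|\le\|\mathbf A-\mathbf B\|$ (Weyl, 1912).

**Normal Directions** We call $\mathbf Z$ *normal to* $\mathbf X$ if $\mathbf X^\top\mathbf Z=\mathbf 0$ and $\mathbf Z\mathbf X^\top=\mathbf 0$. The two matrices then have orthogonal column spaces and orthogonal row spaces. Hence $\langle\mathbf X,\mathbf Z\rangle=0$, and their compact SVDs together form an SVD of $\mathbf X+\mathbf Z$. For example, $\mathbf M-p(\mathbf M)$ is normal to $p(\mathbf M)$.

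### 2.2. General Framework

We consider three $N\times N$ matrices:

- a fixed target $\mathbf W^*$ of rank $R$, with $\sigma_R(\mathbf W^*)>\sigma_w>0$;
- a fixed estimate $\mathbf W$, with $\|\mathbf W-\mathbf W^*\|\le\epsilon$;
- a random matrix $\mathbf E$ whose realizations satisfy $\sigma_N(\mathbf E)\ge\sigma_e>0$ and $\|\mathbf E\|\le\epsilon_e$.

Put $\eta=\epsilon+\epsilon_e$. Yu et al. (2015, Proposition 2) assume in addition that $\mathbf E$ has zero mean, that $\|\mathbf W^*\|<C_w$, and that

$$
N-2R\ge\frac{8\eta^4C_w^2}{\sigma_w^4\sigma_e^2},\qquad \sigma_w\ge4\eta. \tag{1}
$$

Their conclusion is

$$
\|p(\mathbf W+\mathbf E)-\mathbf W^*\|^2\le\|\mathbf W+\mathbf E-\mathbf W^*\|^2. \tag{2}
$$

Their statement writes $\sigma_k(\mathbf W^*)$, which we read as $\sigma_R(\mathbf W^*)$. It does not say whether (2), whose two sides are random, is meant in expectation or for each realization. We treat both readings.

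### 2.3. Theoretical Analysis

We state the results here and give the complete proofs in Appendix A.

**Proposition 1 (Error Reduction).** *Let $\mathbf W^*,\mathbf W,\mathbf E$ satisfy the three conditions listed in Section 2.2, and suppose that*

$$
N-2R\ge\frac{8\eta^4}{\sigma_w^2\sigma_e^2},\qquad \sigma_w\ge4\eta. \tag{3}
$$

*(a) If $\operatorname{rank}(\mathbf W)\le R$, then (2) holds for every realization of $\mathbf E$.*

*(b) If $\mathbf E$ has zero mean, then, whatever the rank of $\mathbf W$,*

$$
\mathbb E\,\|p(\mathbf W+\mathbf E)-\mathbf W^*\|^2\le\mathbb E\,\|\mathbf W+\mathbf E-\mathbf W^*\|^2 .
$$

Since $C_w^2>\|\mathbf W^*\|^2>R\sigma_w^2$, condition (1) implies (3). Part (b) therefore covers every instance of the original hypotheses, and it lowers the threshold on $N-2R$ by the factor $C_w^2/\sigma_w^2>R$. Section 3 shows that the rank condition in part (a) cannot be dropped, even under (1).

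The proof rests on the following Frobenius-norm form of the local concavity bound of Barber & Ha (2018).

**Lemma 1 (Near-Convexity).** *Let $\operatorname{rank}(\mathbf X)=R$, let $\operatorname{rank}(\mathbf Y)\le R$, and let $\mathbf Z$ be normal to $\mathbf X$. Then*

$$
\langle\mathbf Z,\mathbf Y\rangle\le\frac{\|\mathbf Z\|\,\|\mathbf X-\mathbf Y\|^2}{2\sigma_R(\mathbf X)}.
$$

To see how the lemma is used, let $t$ be the norm of the discarded part of $\mathbf W+\mathbf E$, and let $\kappa=\eta^2/\sigma_w$. Applied at the projected matrix, the lemma shows that the squared error drops by at least $t(t-2\kappa)$. So we need $t\ge2\kappa$.

Condition (3) puts the noise at distance at least $\sqrt8\,\kappa$ from every matrix of rank at most $2R$. In part (a), this gives $t\ge\sqrt8\,\kappa$ directly. In part (b), the lemma applied at the target shows that the root mean square of $t$ is at least $(\sqrt8-\frac34)\kappa$, which still exceeds $2\kappa$.

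### 2.4. Discussion

The closest earlier work is that of Barber & Ha (2018, Lemma 7 of the arXiv version). They show that the rank constraint has local concavity coefficient $1/(2\sigma_R(\mathbf X))$ at $\mathbf X$. Their result gives Lemma 1 with the spectral norm of $\mathbf Z$ in place of its Frobenius norm. To our recollection, their proof also projects $\mathbf X+\mathbf Z$, a device that goes back to sets of positive reach (Federer, 1959). We claim neither the lemma nor the device as new. Luke (2013) earlier established the related prox-regularity of rank constraints.

Other second-order estimates pass through singular subspaces. Wei et al. (2016, Lemma 4.1) derive a bound similar to Lemma 1 from estimates on the distance between such subspaces. Vu et al. (2021) obtain expansions of the truncated SVD from subspace expansions, and apply them to the mean squared error under Gaussian noise.

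From Yu et al. (2015) we retain the comparison of first-order noise with second-order bias. We also retain their Equation 2, which is the equality in (4) below. What we remove is the $\sin\theta$ theorem and the conversion of subspace angles into a bound on the bias. This comparison refers to the argument outlined in their Section 2.5; we have not consulted their supplementary appendix.

## 3. A Synthetic Example

The original hypotheses do not imply (2) for each realization, or even with any fixed positive probability.

**Proposition 2 (Failure for Individual Realizations).** *For every $q\in[\frac12,1)$, there is an instance with $N=3$ and $R=1$ that satisfies all the hypotheses in Section 2.2, including (1) and zero mean, and in which (2) fails with probability at least $q$.*

The construction uses a small $h\in(0,1)$ and

$$
\mathbf u=(\sqrt{1-h^2},\,h,\,0)^\top,\qquad \mathbf W^*=\mathbf u\mathbf u^\top,\qquad \mathbf M_0=\operatorname{diag}(1,h^2,0).
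$$

The entry $h^2$ of $\mathbf M_0$ agrees exactly with the corresponding entry of $\mathbf W^*$. Truncation deletes this entry and changes nothing else, so it increases the squared error by $h^4$. Appendix A.3 chooses $\mathbf W$ and $\mathbf E$ so that $\mathbf W+\mathbf E=\mathbf M_0$ with probability $q$.

## 4. Conclusion

The error reduction guarantee behind ALTO follows from the optimality of the truncated SVD and Weyl's inequality, with no upper bound on the norm of the target. It holds in expectation for arbitrary estimates and for every realization for estimates of rank at most $R$. The realization-wise statement for arbitrary estimates is false.

## A. Proofs

### A.1. Proof of Lemma 1

The case $\mathbf Z=\mathbf 0$ is trivial. Otherwise, both sides are positively homogeneous in $\mathbf Z$, so we may assume $\|\mathbf Z\|=\sigma_R(\mathbf X)$. No singular value of $\mathbf Z$ then exceeds $\sigma_R(\mathbf X)$, so $\mathbf X$ consists of the $R$ leading terms of an SVD of $\mathbf X+\mathbf Z$. By Eckart–Young,

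$$
\|\mathbf Z\|^2\le\|\mathbf X+\mathbf Z-\mathbf Y\|^2=\|\mathbf Z\|^2+\|\mathbf X-\mathbf Y\|^2-2\langle\mathbf Z,\mathbf Y\rangle .
$$

Rearranging gives the claim. ∎

### A.2. Proof of Proposition 1

Write $\mathbf M=\mathbf W+\mathbf E$, $\mathbf X=p(\mathbf M)$ and $\mathbf T=\mathbf M-\mathbf X$. Set

$$
\delta=\|\mathbf M-\mathbf W^*\|,\qquad d=\|\mathbf X-\mathbf W^*\|,\qquad t=\|\mathbf T\|,\qquad \kappa=\eta^2/\sigma_w .
$$

Eckart–Young gives $t\le\delta\le\eta\le\sigma_w/4$, and Weyl gives $\sigma_R(\mathbf X)=\sigma_R(\mathbf M)\ge3\sigma_w/4$. Since $\mathbf T$ is normal to $\mathbf X$, Lemma 1 yields

$$
\delta^2-d^2=t^2-2\langle\mathbf T,\mathbf W^*\rangle\ge t^2-\frac{4t\,d^2}{3\sigma_w}. \tag{4}
$$

The right side is at least $-d^2/3$, so $d^2\le\frac32\eta^2$. Substituting this into the right side of (4) gives

$$
\delta^2-d^2\ge t^2-2\kappa t. \tag{5}
$$

Also, by Eckart–Young and (3),

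$$
\|\mathbf E-\mathbf L\|^2\ge(N-2R)\sigma_e^2\ge8\kappa^2\qquad\text{whenever }\operatorname{rank}(\mathbf L)\le2R. \tag{6}
$$

**Part (a).** We have $\mathbf T=\mathbf E-(\mathbf X-\mathbf W)$, and $\mathbf X-\mathbf W$ has rank at most $2R$. So (6) gives $t\ge\sqrt8\,\kappa$, and (5) gives $d\le\delta$.

**Part (b).** Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projectors onto the orthogonal complements of the column space and the row space of $\mathbf W^*$, respectively. The matrix $\mathbf B=\mathbf P\mathbf M\mathbf Q$ is normal to $\mathbf W^*$. By Cauchy–Schwarz and Lemma 1,

$$
\|\mathbf B\|^2=\langle\mathbf B,\mathbf M\rangle=\langle\mathbf B,\mathbf T\rangle+\langle\mathbf B,\mathbf X\rangle\le\|\mathbf B\|\Big(t+\frac{d^2}{2\sigma_w}\Big).
$$

Hence $\|\mathbf B\|\le t+\frac34\kappa$.

The matrix $\mathbf E-\mathbf P\mathbf E\mathbf Q=(\mathbf I-\mathbf P)\mathbf E+\mathbf P\mathbf E(\mathbf I-\mathbf Q)$ has rank at most $2R$. Since $\mathbf P,\mathbf Q,\mathbf W$ are fixed and $\mathbf E$ has zero mean, (6) gives

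$$
\mathbb E\|\mathbf B\|^2=\|\mathbf P\mathbf W\mathbf Q\|^2+\mathbb E\|\mathbf P\mathbf E\mathbf Q\|^2\ge8\kappa^2 .
$$

Let $\tau=(\mathbb E\,t^2)^{1/2}$. The triangle inequality in $L^2$ now gives $\tau\ge(\sqrt8-\frac34)\kappa\ge2\kappa$. Taking expectations in (5) and using $\mathbb E\,t\le\tau$, we obtain

$$
\mathbb E(\delta^2-d^2)\ge\tau(\tau-2\kappa)\ge0. \qquad ∎
$$

### A.3. Proof of Proposition 2

Take $\mathbf W^*$ and $\mathbf M_0$ from Section 3, and put $\lambda=q/(1-q)\ge1$. Let

$$
\mathbf W=\mathbf M_0+h\mathbf I,\qquad
\mathbf E=\begin{cases}-h\mathbf I&\text{with probability }q,\\ \lambda h\mathbf I&\text{with probability }1-q.\end{cases}
$$

Then $\mathbf E$ has zero mean, and

$$
\|\mathbf M_0-\mathbf W^*\|^2=2h^2-h^4<2h^2=\|p(\mathbf M_0)-\mathbf W^*\|^2 .
$$

Thus (2) fails whenever $\mathbf E=-h\mathbf I$.

The bounds in Section 2.2 hold with $\sigma_w=\frac12$, $C_w=2$, $\sigma_e=h$, $\epsilon=4h$ and $\epsilon_e=2\lambda h$. With these values, (1) reads

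$$
1\ge512(4+2\lambda)^4h^2,\qquad 1\ge8(4+2\lambda)h .
$$

Both inequalities hold for sufficiently small $h$. ∎

### A.4. The Accompanying Tensor Bounds

For completeness, we record why Propositions 1 and 3 of Yu et al. (2015) hold. These arguments are standard. Their procedure TSM applies $p$ to the three unfoldings of a third-order tensor in turn.

Each step gives the current unfolding rank at most $R$ by multiplying it on the left by a projector. This multiplies each other unfolding on the right by a matrix, which cannot raise its rank. All three unfoldings of the output therefore have rank at most $R$.

Now suppose that all unfoldings of the target tensor have rank at most $R$. In the notation of Appendix A.2, Eckart–Young gives $d\le t+\delta\le2\delta$ at each step, with no smallness assumption. An initial error of at most $\epsilon$ is thus at most $8\epsilon$ after the three steps. ∎
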